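# When the Click Moves the State: Learning with Adversarial Preferences and Adversarial Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a state-wise preference-based MDP, the pair of arms shown to a user may affect the next state, but the user's choice between them may not. This paper asks what happens when the choice matters too. Adversarial preferences then make the transition kernel adversarial, and the number of episodes needed to learn can be exponential in the horizon $H$. We show that the exponent is governed by $H\delta^2$, where $e^\delta$ is the largest factor by which a transition probability differs between two episodes. Regret $\epsilon$ per step is attainable after $\exp(\tilde O(1+H\delta^2))$ episodes, under unknown transitions and against all history-dependent policies. With $K$ arms, $K^{\Omega(H\delta^2)}$ episodes are necessary. Thus every transition of every episode can be perturbed by a factor $1\pm H^{-1/2}$ at quasi-polynomial cost. In this regime, earlier regret bounds are either linear in the number of episodes or exponential in $H$. The upper bound also holds for ordinary adversarial MDPs with bandit feedback, and for latent MDPs with any number of contexts. When only the chosen arm affects the next state, we determine the exponent up to a constant factor.

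## 1 Introduction

Tsuchiya, Ito, and Luo (2025) introduced state-wise preference-based MDPs (PbMDPs). At each state the learner displays two arms, observes which one is preferred, and incurs a loss given by their Borda scores. The preferences are adversarial. With $S$ states and known transitions, the minimax regret over $T\ge SK$ episodes is $\tilde\Theta((H^3SK)^{1/3}T^{2/3})$.

In that model, the next state is independent of the outcome of the comparison. A user of a recommendation interface, however, moves to the item that was clicked, and a dialogue continues from the response that was chosen. Each user then brings a different transition kernel, and the users who reach a state form a biased sample of all users.

Existing results for changing kernels are pessimistic. Arbitrary kernels force regret $\Omega(\min\{T,\sqrt{2^HT}\})$ (Tian et al., 2021). Corruption-robust algorithms pay for the total deviation from a fixed kernel (Jin et al., 2023), which is linear in $T$ when every user deviates slightly. This paper asks how much users may differ before learning becomes exponentially hard.

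### 1.1 Contributions of this paper

Suppose that each transition probability varies across episodes by a factor of at most $e^\delta$. Let $N(\epsilon)$ be the number of episodes from which expected regret $\epsilon HT$ can be guaranteed, and put

$$
B=H\delta^2,\qquad \Lambda=\log\frac1\epsilon,\qquad k^*=\min\left\{H,\ \left\lceil B+\frac{\Lambda}{\log(e+\Lambda/B)}\right\rceil\right\}.\tag{1}
$$

**Table 1.** Bounds proved in this paper. Transitions are *winner-driven* if the pair and the click affect them only through the chosen arm.

| Setting | Result | $\log N(\epsilon)$ |
|---|---|---|
| Lower bound, known winner-driven transitions | Theorem 6 | at least $(ck^*-1)\log K-\Lambda$ |
| Unknown winner-driven transitions | Theorem 4 | $O(k^*\log(SK)+\Lambda)$ |
| Unknown general transitions | Theorem 1 | $O((B\log S\log H+\Lambda)\log H\log(SK))$ |

Our main result is Theorem 1. Together with Theorem 6, it shows that $\log N(\epsilon)=\tilde\Theta(1+H\delta^2)$, so the boundary of quasi-polynomial learnability lies at $\delta=H^{-1/2}$ up to logarithmic factors. The proof uses preferences only to estimate losses. It therefore applies to any episodic MDP with adversarial transitions and losses (Corollary 2).

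The main difficulty is the biased sample: a transition can be measured only for the users who reach it. We resolve this by approximating the value of every policy by a signed combination of quasi-polynomially many experiments. Each experiment steers toward a few checkpoints, and the biases of different experiments cancel in the combination.

For winner-driven transitions, the sample complexity is $(SK)^{\Theta(k^*)}$ up to factors polynomial in $1/\epsilon$, in the parameter range of Section 6. In particular, it is polynomial for fixed $\epsilon$ when $\delta=O(H^{-1/2})$.

### 1.2 Related work

Jin et al. (2023) obtain regret $\tilde O(\sqrt T+C^{\mathsf P})$, omitting factors polynomial in the size of the MDP, where $C^{\mathsf P}$ is the total corruption of the kernel. In our setting, $C^{\mathsf P}$ can be of order $\delta HT$. Schlisselberg, Lancewicki, and Mansour (2026) allow arbitrary transitions at a few steps of the episode, at a cost exponential in the number of those steps. We allow small changes at all steps. Unrestricted kernels are also studied by Wang et al. (2026), and related lower bounds for Markov games are given by Liu, Wang, and Jin (2022).

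If the kernels are drawn independently from a fixed distribution, the model is a latent MDP. Its sample complexity is exponential in the number of contexts in general (Kwon et al., 2021, 2024). Our bound does not depend on that number. Our experiments are close to the segmented policies of Kwon et al. (2024).

The recursion in our main proof is a generating-function form of the error-reduction recursion of Chattopadhyay and Liao (2020, 2024) for branching programs. We analyze it by a dyadic estimate of the kind used in the sewing lemma (Feyel and de La Pradelle, 2006). The lower bound combines the parity idea of Tian et al. (2021) with secret sharing from linear codes (Massey, 1993).

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. The notation $\tilde O$ hides factors polylogarithmic in $S$, $K$, and $1/\epsilon$. Throughout, $H,K\ge2$, $\delta\in(0,1]$, and $\epsilon\in(0,1/3]$.

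**Tabular MDPs.** The $S$ states are divided into nonempty layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H=\{s_H\}$, and there are $A$ actions. A kernel $Q(s'\mid s,a)$ moves from each layer to the next. It is *positive* if all its entries between consecutive layers are positive. Two kernels are *$\rho$-close* if $e^{-\rho}Q'\le Q\le e^{\rho}Q'$ entrywise.

**Policies and value functions.** A policy maps each history $(s_0,a_0,\dots,s_h)$ to a distribution over actions. The class of all policies is $\Pi_{\rm all}$, and the class of Markov policies is $\Pi_{\rm M}$. For a loss function $\ell$ with values in $[0,1]$, let

$$V(\pi;Q,\ell)=\mathbb E^{Q,\pi}\Big[\sum_{h=0}^{H-1}\ell(s_h,a_h)\Big].$$

## 3 Click-driven preference-based MDPs

The actions are ordered pairs of arms, so $A=K^2$. An oblivious adversary fixes preferences $\mathsf P_1,\dots,\mathsf P_T$, where $\mathsf P_t(s,(i,j))=1-\mathsf P_t(s,(j,i))$ is the probability that $i$ beats $j$ at $s$.

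**Protocol.** In episode $t$, the learner executes a policy $\pi_t$. After playing $a$ at $s$, it observes a click $o\sim\mathrm{Ber}(\mathsf P_t(s,a))$ and moves to $s'\sim P(\cdot\mid s,a,o)$, where $P$ is fixed and unknown. It incurs the unobserved Borda loss

$$\ell_t(s,(i,j))=\frac1{2K}\sum_{u\in[K]}\big(2-\mathsf P_t(s,(i,u))-\mathsf P_t(s,(j,u))\big).$$

**Heterogeneity.** The kernel of episode $t$ is

$$P_t(\cdot\mid s,a)=\mathsf P_t(s,a)\,P(\cdot\mid s,a,1)+(1-\mathsf P_t(s,a))\,P(\cdot\mid s,a,0).$$

We assume that, for a known $\delta$,

$$P_t\text{ and }P_{t'}\text{ are }\delta\text{-close for all }t,t'.\tag{2}$$

For example, (2) holds for Bradley–Terry users whose utilities for each arm differ by at most $\delta/2$. It places no restriction on comparisons whose outcome does not affect the next state. The model of Tsuchiya et al. (2025) is therefore included for every $\delta$.

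**Regret.** Let $V_t(\pi)=V(\pi;P_t,\ell_t)$. For $\Pi\in\{\Pi_{\rm all},\Pi_{\rm M}\}$, define

$$\mathrm{Reg}_T=\sum_{t=1}^TV_t(\pi_t)-\min_{\pi\in\Pi}\sum_{t=1}^TV_t(\pi).$$

By multilinearity, a deterministic policy attains the minimum. A comparator in $\Pi_{\rm all}$ can personalize, since it can infer something about the current user from the states visited so far.

## 4 General transitions

### 4.1 Algorithm design

**Itineraries.** A *navigation rule* assigns a deterministic Markov policy $\sigma^x$ to each target state $x$. Let $g_Q(s,a,x)$ be the probability under $Q$ of visiting $x$ after playing $a$ at $s$ and then following $\sigma^x$.

An *itinerary with $j$ legs* is a sequence $\kappa=((x_0,a_0),\dots,(x_j,a_j))$ of nonterminal state-action pairs in strictly increasing layers, with $x_0=s_0$. Define

$$p_Q(\kappa)=\prod_{i<j}g_Q(x_i,a_i,x_{i+1}),\qquad \ell(\kappa)=\ell(x_j,a_j).$$

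To *probe* $\kappa$, the learner plays $a_i$ in the layer of $x_i$ and then follows $\sigma^{x_{i+1}}$, for each $i<j$. In the layer of $x_j$, it compares a uniformly chosen member of the pair $a_j$ with a uniformly chosen opponent. Let $Y=1$ if all the $x_i$ are visited and the opponent wins, and let $Y=0$ otherwise. In episode $t$,

$$\mathbb E[Y]=y_t(\kappa):=p_{P_t}(\kappa)\,\ell_t(\kappa).$$

**Reduction to online linear optimization.** Let $\mathcal I_J$ be the set of itineraries with at most $J$ legs, and let $M=(2SA)^{J+1}\ge|\mathcal I_J|$. A *$(J,\epsilon)$-linearization* of a set $\mathcal Q$ of kernels consists of a navigation rule and vectors $w_\pi\in[-M,M]^{\mathcal I_J}$ such that

$$\Big|V(\pi;Q,\ell)-\sum_{\kappa\in\mathcal I_J}w_\pi(\kappa)\,p_Q(\kappa)\,\ell(\kappa)\Big|\le\epsilon H\tag{3}$$

for all $\pi\in\Pi_{\rm all}$, all $Q\in\mathcal Q$, and all $\ell$. The vectors may not depend on $Q$ or $\ell$.

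> **Algorithm 1.** Take $J$ from Proposition 3 with accuracy $\epsilon/10$. Set $\gamma=\epsilon/10$, $\nu=\epsilon/(10M^2)$, and $\eta=2\sqrt{M\gamma/T}$.
>
> 1. Run the warm-up of Appendix B.1 with accuracy $\nu$, obtaining a positive reference kernel $P_0$.
> 2. Take a $(J,\epsilon/10)$-linearization of the kernels that are $2\delta$-close to $P_0$. Let $\mathcal W$ be the convex hull of the $w_\pi$ over deterministic $\pi\in\Pi$, and pick $w\in\mathcal W$.
> 3. In each remaining episode:
>    - With probability $1-\gamma$, execute a random $\pi\in\Pi$ with $\mathbb E[w_\pi]=w$, and set $\hat y=0$.
>    - Otherwise, probe a uniform $\kappa\in\mathcal I_J$, and set $\hat y=(|\mathcal I_J|Y/\gamma)\,e_\kappa$.
>    - Replace $w$ by the Euclidean projection of $w-\eta\hat y$ onto $\mathcal W$.

If $\Pi=\Pi_{\rm M}$, the algorithm executes only Markov policies.

### 4.2 Regret upper bounds

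**Theorem 1.** *There is a universal constant $C$ such that, under (2), Algorithm 1 satisfies $\mathbb E[\mathrm{Reg}_T]\le\epsilon HT$ for either choice of $\Pi$ whenever*

$$\log T\ \ge\ C\big(H\delta^2\log S\log H+\log(1/\epsilon)\big)\log H\,\log(SK).$$

For $\delta\le H^{-1/2}$, the regret is thus at most $HT^{1-\Omega(1/(\log H\log(SK)))}$ once $T$ exceeds a quasi-polynomial threshold.

**Corollary 2.** *Theorem 1 holds, with $A$ in place of $K$, for episodic MDPs with $A$ actions, bandit feedback, and oblivious adversarial losses and kernels satisfying (2). The same number of episodes suffices to find a policy that is $\epsilon H$-optimal in expectation in a latent MDP whose kernels are pairwise $\delta$-close, whatever the number of contexts.*

Both statements are proved in Appendix B. They rest on the following result, which is proved in Appendix A.2.

**Proposition 3.** *For every positive kernel $P_0$, the set of kernels that are $2\delta$-close to $P_0$ has a $(J,\epsilon)$-linearization, where $J=O((B\log S\log H+\Lambda)\log H)$ does not depend on $P_0$.*

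**Technical and proof overview.** It is easy to approximate the value by a low-degree polynomial in $Q-P_0$. This does not suffice. The monomials cannot be observed directly, and generic methods for misspecified linear bandits multiply the approximation error by the square root of the dimension (Lattimore, Szepesvári, and Weisz, 2020).

We instead expand in observable quantities. For an interval $I$ of layers, let $z_I$ be the likelihood ratio of $Q$ to $P_0$ along the trajectory. Let $c_I$ be the ratio $g_Q/g_{P_0}$ for navigating between the same endpoints. Products of the $c_I$ are measured by probes, and $z_I-c_I$ has size $\delta\sqrt{|I|\log S}$.

We build a polynomial $X_I(\lambda)$ with $X_I(0)=c_I$ and $X_I(1)=z_I$ whose low-order coefficients involve few checkpoints. Summing the errors $z_I-c_I$ over dyadic intervals would give an exponent proportional to $H\delta$. In $X_I$ these errors cancel to first order, and only products of two neighboring errors accumulate. Each dyadic level then contributes $H\delta^2\log S$. Cauchy's estimate allows us to truncate the polynomial.

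## 5 Winner-driven transitions

The transitions are *winner-driven* if $P(\cdot\mid s,(i,j),1)=P(\cdot\mid s,i)$ and $P(\cdot\mid s,(i,j),0)=P(\cdot\mid s,j)$ for some distributions $P(\cdot\mid s,i)$. A diagonal pair $(i,i)$ then has the same effect on every user, so navigation by diagonal pairs introduces no bias.

Call a kernel *diagonally spanned* if, at every state, the row of $(i,j)$ is a convex combination of the rows of $(i,i)$ and $(j,j)$. Every $P_t$ has this property in the winner-driven case.

**Theorem 4.** *Suppose that the transitions are unknown and winner-driven and that (2) holds. For a universal constant $C$, Algorithm 1 with Proposition 5 in place of Proposition 3 satisfies $\mathbb E[\mathrm{Reg}_T]\le\epsilon HT$ for either choice of $\Pi$ whenever $T\ge(SK)^{Ck^*}\epsilon^{-C}$.*

**Proposition 5.** *Let $P_0$ be positive and diagonally spanned. The set of kernels that are $2\delta$-close to $P_0$ and agree with it on diagonal pairs has a $(J,\epsilon)$-linearization, where $J=O(k^*)$ does not depend on $P_0$.*

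The proofs are given in Appendices B.2 and A.3, respectively.

## 6 Regret lower bound

**Theorem 6.** *There are universal constants $c,K_0>0$ with the following property. Suppose that $K\ge K_0$, $S\ge H^2K$, and $\epsilon\le10^{-4}$. For any algorithm and any $1\le T\le\epsilon K^{ck^*-1}$, there is an instance satisfying (2), with a known winner-driven $P$, on which $\mathbb E[\mathrm{Reg}_T]>\epsilon HT$ for $\Pi=\Pi_{\rm all}$. For $\Pi=\Pi_{\rm M}$, the same holds with $k^*/\log(e+B)$ in place of $k^*$.*

Suppose that $H^2K\le S\le K^{O(1)}$ and that $k^*$ exceeds a universal constant. For winner-driven transitions and $\Pi_{\rm all}$, Theorems 4 and 6 then give $N(\epsilon)=(SK)^{\Theta(k^*)}$ up to factors polynomial in $1/\epsilon$. Theorem 6 also rules out regret $\mathrm{poly}(S,K,H)\,T^{1-a}$ with a fixed $a>0$, even when $H\delta^2=1$.

**Proof overview.** The first half of an episode consists of $k$ blocks. In each block, the learner selects one of $K$ random signs attached to the current user and reads it through repeated clicks. About $1/\delta^2$ clicks give a reliable reading, which is why $H\delta^2$ appears. One hidden sign per block is a share of a secret, and the secret determines the losses in the second half. An episode that selects few hidden signs sees pure noise, so the learner must guess many of them at once. The proof is in Appendix C.

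## 7 Conclusion and future work

This paper studied preference-based MDPs in which the user's choice affects the next state. Up to logarithmic factors, the exponent of the sample complexity is $H\delta^2$, and the upper bound extends to general adversarial transitions.

Three questions remain. First, the bounds for general transitions differ by logarithmic factors in the exponent. We do not know whether the sample complexity is polynomial there when $H\delta^2$ and $\epsilon$ are constant. Second, the guarantees are statistical, since Algorithm 1 optimizes over a convex hull indexed by all deterministic policies. Third, it would be useful to replace the ratio condition (2) by a bound in Hellinger distance.

## Appendix A. Deferred proofs for the linearizations

### A.1 Change of measure

The following lemma is a form of the composition bound for concentrated differential privacy (Bun and Steinke, 2016).

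**Lemma 7.** *Let $Q$ and $Q'$ be $\rho$-close. Follow any policy from any state for $n$ transitions. Let $z$ be the likelihood ratio of $Q$ to $Q'$, and let $v=n\rho^2/2$. Then $\mathbb E^{Q'}[z^r]\le e^{r(r-1)v}$ for $r\ge1$. If an event has positive probabilities $q$ and $q'$ under the two kernels, then*

$$\big|\sqrt{\log(1/q)}-\sqrt{\log(1/q')}\big|\le\sqrt v.$$

*In particular, $|\log(q/q')|\le2\sqrt{v\log(1/q')}+v$ and $q\ge e^{-2v}(q')^2$.*

*Proof.* For one transition, let $u\in[-\rho,\rho]$ be the log-likelihood ratio and let $\psi(r)=\log\mathbb E^{Q'}[e^{ru}]$. We have $\psi(0)=\psi(1)=0$. Also $\psi''\le\rho^2$, since $\psi''$ is the variance of $u$ under a tilted distribution. Hence $r(r-1)\rho^2/2-\psi(r)$ is convex and vanishes at $0$ and $1$, so it is nonnegative for $r\ge1$. Successive conditioning gives the moment bound.

Hölder's inequality now gives $q\le(q')^{1-1/r}e^{(r-1)v}$. Write $b=\log(1/q')$. If $b\ge v$, the choice $r=\sqrt{b/v}$ yields $\sqrt{\log(1/q)}\ge\sqrt b-\sqrt v$. If $b<v$, this inequality is trivial. Exchanging the kernels gives the other direction, and the last two claims follow by squaring. ∎

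### A.2 General transitions (Proof of Proposition 3)

Set $\rho=2\delta$. Choose $\sigma^x$ by backward induction to maximize the probability of visiting $x$ under $P_0$. It is optimal from every starting state, among all history-dependent policies. Write $g_0=g_{P_0}$ and $p_0=p_{P_0}$, both of which are positive. For every policy and every $x\in\mathcal S_{h'}$ with $h'>h$,

$$\Pr{}^{P_0,\pi}[s_{h'}=x\mid s_0,a_0,\dots,s_h,a_h]\le g_0(s_h,a_h,x).\tag{4}$$

Fix a kernel $Q$ that is $\rho$-close to $P_0$. For an interval $I=[h,h']$ of length $|I|=h'-h\ge1$, define the following functions of the trajectory:

$$z_I=\prod_{i=h}^{h'-1}\frac{Q(s_{i+1}\mid s_i,a_i)}{P_0(s_{i+1}\mid s_i,a_i)},\qquad c_I=\frac{g_Q(s_h,a_h,s_{h'})}{g_0(s_h,a_h,s_{h'})},\qquad u_I=c_I-z_I.$$

Note that $u_I=0$ when $|I|=1$.

For a complex function $F$ of $(s_h,a_h,\dots,s_{h'})$, let $\|F\|$ be the supremum of $\mathbb E^{P_0,\pi}|F|$ over starting states in $\mathcal S_h$ and policies started there. Then $\|z_I\|=1$. If $F$ and $G$ belong to adjacent intervals, conditioning on the history at their common layer gives

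$$\|FG\|\le\|F\|\,\|G\|.\tag{5}$$

**Lemma 8.** *If $\rho\sqrt{|I|\log S}\le1/3$, then $\|u_I\|\le6\rho\sqrt{|I|\log S}$.*

*Proof.* Let $v=|I|\rho^2/2$ and $b=\sqrt{v\log S}\le1/3$. Since $S\ge3$, we have $v\le\sqrt v\le b$. Lemma 7 gives $\|z_I-1\|\le\sqrt{e^{2v}-1}\le2b$.

Condition on $(s_h,a_h)$, and let $p$ be the distribution of $s_{h'}$. Put $\theta=\sqrt{v/\log S}\le1$. When $s_{h'}=x$, Lemma 7 and (4) give

$$|\log c_I|\le2\sqrt{v\log(1/p(x))}+v\le\theta\log(1/p(x))+v/\theta+v.$$

Therefore

$$\mathbb E|c_I-1|\le e^{v/\theta+v}\sum_xp(x)^{1-\theta}-1\le e^{v/\theta+v}S^\theta-1\le e^{3b}-1\le6b,$$

where the first inequality uses $|c-1|\le e^{|\log c|}-1$ and the second uses concavity. Thus $\|u_I\|\le8b$, which proves the claim. ∎

**The interpolating polynomial.** If $|I|=1$, let $X_I(\lambda)=c_I$. Otherwise, split $I$ into adjacent intervals $I'$ and $I''$ of lengths $\lceil|I|/2\rceil$ and $\lfloor|I|/2\rfloor$, and let

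$$X_I(\lambda)=X_{I'}(\lambda)X_{I''}(\lambda)+(1-\lambda)(c_I-c_{I'}c_{I''}).\tag{6}$$

By induction, $X_I(0)=c_I$ and $X_I(1)=z_I$. A *chain with $j$ pieces* is a product $c_{I_1}\cdots c_{I_j}$ over a partition of $I$ into $j$ consecutive intervals.

**Lemma 9.** *Let $d=\lceil\log_2|I|\rceil$. The coefficient of $\lambda^j$ in $X_I$ is a linear combination of chains with at most $1+jd$ pieces. The scalars in this combination depend only on $I$ and $j$. Their absolute values sum to at most the coefficient of $x^j$ in $(1+2x)^{|I|-1}$.*

*Proof.* We use induction on $|I|$, and the case $|I|=1$ is immediate. The constant coefficient is the single chain $c_I$.

For $j\ge1$, the product in (6) contributes chains with at most $2+j(d-1)\le1+jd$ pieces. The other term contributes only for $j=1$, where it adds two chains with at most two pieces.

Let $\phi_I(x)$ be the generating function of the sums of absolute values. Its constant term is $1$, and coefficientwise

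$$\phi_I\le\phi_{I'}\phi_{I''}+2x\le(1+2x)\phi_{I'}\phi_{I''}.$$

This completes the induction. ∎

Let $L=\lceil\log_2H\rceil$ and $b_j=6\rho\sqrt{2^j\log S}$.

**Lemma 10.** *Suppose that $0\le r\le L$ and $Lb_r^2\le1/144$. Then $\|X_I(\lambda)\|\le2$ whenever $|I|\le2^r$ and $|\lambda|=2$.*

*Proof.* Write $X_I=Z_I+R_I$, where $Z_I=z_I+(1-\lambda)u_I$. Expanding with $c=z+u$ and $z_I=z_{I'}z_{I''}$ gives

$$Z_{I'}Z_{I''}+(1-\lambda)(c_I-c_{I'}c_{I''})=Z_I+\lambda(\lambda-1)u_{I'}u_{I''}.$$

Substituting this identity into (6), we obtain

$$R_I=R_{I'}Z_{I''}+Z_{I'}R_{I''}+R_{I'}R_{I''}+\lambda(\lambda-1)u_{I'}u_{I''}.\tag{7}$$

For $|I|\le2^j$ and $j\le r$, Lemma 8 gives $\|u_I\|\le b_j$, and hence $\|Z_I\|\le1+3b_j$. Let $E_j$ be the maximum of $\|R_I\|$ over these intervals. Then $E_0=0$, and for $j<r$, (5) and (7) give

$$E_{j+1}\le2(1+3b_j)E_j+E_j^2+6b_j^2.$$

Since $b_{j+1}^2=2b_j^2$, this is equivalent to

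$$\frac{E_{j+1}}{b_{j+1}^2}\le\Big(1+3b_j+\frac{E_j}2\Big)\frac{E_j}{b_j^2}+3.\tag{8}$$

We claim that $E_j\le6jb_j^2$ for all $j\le r$. If this holds up to some $j<r$, summing geometric series gives

$$\sum_{i\le j}\Big(3b_i+\frac{E_i}2\Big)\le\frac{3b_r}{\sqrt2-1}+3Lb_r^2<\log2,$$

where we used $b_r\le1/12$. The product of the multipliers in (8) is thus at most $2$. Iterating (8) gives $E_{j+1}\le6(j+1)b_{j+1}^2$, which proves the claim.

Finally, $\|X_I\|\le1+3b_r+6Lb_r^2\le2$. ∎

*Proof of Proposition 3.* Let $n_0=2^r$ for the largest integer $r$ allowed in Lemma 10. If no such $r$ exists, let $n_0=1$, in which case $\|X_I\|=\|z_I\|=1$ for $|I|\le n_0$. In both cases,

$$m:=\lceil H/n_0\rceil=O(1+BL\log S).$$

Set $k=m+\lceil\log_2(1/\epsilon)\rceil$ and $J=m+kL$.

Fix $h<H$ and divide $[0,h]$ into at most $m$ intervals of length at most $n_0$. Let $X(\lambda)=\sum_jX_j\lambda^j$ be the product of their polynomials, with $X=1$ if $h=0$. By (5) and Lemma 10, $\|X(\lambda)\|\le2^m$ on the circle $|\lambda|=2$. Cauchy's integral formula gives $\|X_j\|\le2^{m-j}$. Since $X(1)=z_{[0,h]}$, the truncation $\hat z_h=\sum_{j\le k}X_j$ satisfies

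$$\|z_{[0,h]}-\hat z_h\|\le2^{m-k}\le\epsilon.$$

We have $V(\pi;Q,\ell)=\sum_h\mathbb E^{P_0,\pi}[z_{[0,h]}\,\ell(s_h,a_h)]$. It follows that

$$\Big|V(\pi;Q,\ell)-\sum_{h<H}\mathbb E^{P_0,\pi}[\hat z_h\,\ell(s_h,a_h)]\Big|\le\epsilon H.\tag{9}$$

By Lemma 9, $\hat z_h$ is a combination of chains with at most $J$ pieces. The absolute values of its scalars sum to at most $\sum_{j\le k}\binom Hj2^j\le(2H+1)^k\le M$.

Consider a chain with breakpoints $0=h_0<\dots<h_j=h$. It equals $p_Q(\kappa)/p_0(\kappa)$, where $\kappa$ lists the state-action pairs of the trajectory in these layers. Its contribution to (9), before multiplication by its scalar, is

$$\sum_\kappa\frac{\Pr^{P_0,\pi}[\text{the trajectory contains }\kappa]}{p_0(\kappa)}\;p_Q(\kappa)\,\ell(\kappa),\tag{10}$$

where the sum is over itineraries in these layers. By (4), each fraction lies in $[0,1]$. It depends on neither $Q$ nor $\ell$. Since an itinerary determines $h$, collecting terms gives $w_\pi\in[-M,M]^{\mathcal I_J}$ satisfying (3). ∎

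### A.3 Winner-driven transitions (Proof of Proposition 5)

Since $P_0$ is diagonally spanned, the optimal policies $\sigma^x$ of Appendix A.2 can be chosen to use only diagonal pairs. Write $z_i=z_{[i,i+1]}$. For $h<H$, define

$$X(\lambda)=\prod_{i<h}\big(1+\lambda(z_i-1)\big)=\sum_jX_j\lambda^j.$$

Under $P_0$ and given the past, $z_i-1$ has mean zero. By Lemma 7, its second moment is at most $e^{4\delta^2}-1\le54\delta^2$. Hence $\mathbb E|X(\lambda)|^2\le e^{54B|\lambda|^2}$ under every policy. For $j\ge1$, Cauchy's formula on the circle $|\lambda|^2=j/(54B)$ gives

$$\|X_j\|\le(150B/j)^{j/2}.$$

Let $x=\Lambda/B$ and $k=\min\{H,1200k^*\}$. If $k=H$, truncating $X$ at degree $k$ causes no error. Otherwise,

$$\frac{k}{150B}\ge8\Big(1+\frac{x}{\log(e+x)}\Big)\ge4\sqrt{e+x},$$

where the second inequality follows from $\log(e+x)\le\sqrt{e+x}$. Thus

$$\sum_{j>k}\|X_j\|\le\sum_{j>k}2^{-j}(e+x)^{-j/4}\le(e+x)^{-k/4}\le\epsilon.$$

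Consequently, (9) holds for

$$\hat z_h=\sum_{|U|\le k}\prod_{i\in U}(z_i-1)=\sum_{|U|\le k}\alpha_U\prod_{i\in U}z_i,$$

where $U$ ranges over subsets of $\{0,\dots,h-1\}$ and $\sum_U|\alpha_U|\le(2H+1)^k$.

For a given $U$, map the trajectory to an itinerary $\kappa$ as follows. Keep its states in the layers $\{0,h\}\cup U\cup(U+1)$, and keep its actions in the layers $U\cup\{h\}$. At each other kept state, use the navigation action toward the next kept state.

This itinerary has at most $J=2k+1$ legs. A leg starting in a layer of $U$ is a single transition. Every other leg uses only diagonal pairs, on which $Q=P_0$. Hence $p_Q(\kappa)/p_0(\kappa)=\prod_{i\in U}z_i$.

By the optimality of the navigation rule, the trajectory is mapped to a given $\kappa$ with probability at most $p_0(\kappa)$ under $P_0$. Collecting terms as in (10) gives (3) with $\|w_\pi\|_\infty\le(2H+1)^k\le M$. ∎

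## Appendix B. Deferred proofs for the algorithm

We may assume that $\delta\ge\epsilon/S^2$. Raising $\delta$ to this value preserves (2) and changes the bounds of Theorems 1 and 4 only through the constant $C$.

### B.1 Learning a reference kernel

The warm-up follows R-max (Brafman and Tennenholtz, 2002). Given $\nu\in(0,1)$, set

$$\Gamma=e^{4B},\qquad \tau=\frac{\nu^2}{4\Gamma},\qquad \beta=\frac{\tau^2}{4\Gamma H},\qquad \zeta=\frac{\beta\delta}{4S},\qquad n=\Big\lceil\frac{\log(2S^2A/\nu)}{2\zeta^2}\Big\rceil.$$

A nonterminal state is *unknown* until each action has been played there $n$ times. At that point, choose rows $\bar P(\cdot\mid s,a)$ that are entrywise within $\zeta$ of the empirical frequencies of the first $n$ plays. In the winner-driven case, require these rows to be diagonally spanned. If no such choice exists, use uniform rows.

Let $\mathsf U$ be the kernel that is uniform on the next layer. Put $P_0=(1-\beta)\bar P+\beta\mathsf U$ at known states and $P_0=\mathsf U$ at unknown states. This kernel is positive, and it is diagonally spanned in the winner-driven case.

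Before each episode, find a Markov policy that maximizes the probability under $P_0$ of visiting an unknown state. If this probability is at most $\tau$, stop and return $P_0$. Otherwise, execute the policy, modified to play a least-sampled action at each unknown state. Let $T_0\le T$ be the number of warm-up episodes.

**Lemma 11.** *There is an event $\mathcal E$, determined by the warm-up, such that $\Pr[\mathcal E]\ge1-\nu$ and $\mathbb E[T_0\mathbf 1_{\mathcal E}]\le2\Gamma SAn/\tau^2$. If the warm-up stops and $\mathcal E$ holds, then for every $t\in[T]$ there is a kernel $Q_t$ with the following properties.*

1. *It is $2\delta$-close to $P_0$. In the winner-driven case, it agrees with $P_0$ on diagonal pairs.*
2. *For every policy, the trajectory distributions under $Q_t$ and $P_t$ are within total variation distance $\nu$.*

*Proof.* For a known state, let $\tilde P(\cdot\mid s,a)$ be the average of $P_t(\cdot\mid s,a)$ over the episodes of the first $n$ plays of $(s,a)$. Let $\mathcal E$ be the event that, at every state that becomes known, the empirical frequencies are within $\zeta$ of $\tilde P$. The Azuma–Hoeffding inequality and a union bound give $\Pr[\mathcal E]\ge1-\nu$.

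Consider any stage at which these inequalities hold for all currently known states. The rows $\tilde P$ are an admissible choice for $\bar P$, so $|\bar P-\tilde P|\le2\zeta$.

Define $Q_t=P_0$ at unknown states and, in the winner-driven case, on diagonal pairs. Elsewhere, let $Q_t=(1-\beta)P_t+\beta\mathsf U$. By (2), these remaining rows are $\delta$-close to those of $(1-\beta)\tilde P+\beta\mathsf U$. The latter rows and those of $P_0$ have entries at least $\beta/S$ and differ by at most $2\zeta$, so they are also $\delta$-close. This proves the first property.

At a known state, the rows of $Q_t$ and $P_t$ are within total variation distance $\beta+S\zeta\le2\beta$. Under any policy, the two trajectories can therefore be coupled to agree up to the first unknown state, except with probability $2\beta H=\tau^2/(2\Gamma)$.

Suppose that the warm-up stops. By Lemma 7 with $\rho=2\delta$, every policy visits an unknown state under $Q_t$ with probability at most $\sqrt{\Gamma\tau}=\nu/2$. Since $2\beta H\le\nu/2$, the second property follows.

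Suppose instead that it continues. By Lemma 7, the executed policy visits an unknown state under $Q_t$ with probability at least $\tau^2/\Gamma$. Under $P_t$, this probability is at least $\tau^2/(2\Gamma)$. Such a visit samples a state-action pair with fewer than $n$ earlier plays, which can happen at most $SAn$ times.

The expected number of warm-up episodes that begin with accurate estimates is thus at most $2\Gamma SAn/\tau^2$. On $\mathcal E$, every warm-up episode is of this kind. ∎

### B.2 Regret bounds (Proofs of Theorems 1 and 4 and Corollary 2)

*Proof of Theorems 1 and 4.* Condition on a warm-up that stops and satisfies $\mathcal E$. Apply (3) to the kernel $Q_t$ of Lemma 11. Each $p_Q(\kappa)$ is the probability of an event under a fixed policy, and $\|w_\pi\|_1\le M^2$. The second property in Lemma 11 therefore gives

$$|V_t(\pi)-\langle w_\pi,y_t\rangle|\le\frac{\epsilon H}{10}+\nu H+\nu M^2\le\frac{3\epsilon H}{10}\tag{11}$$

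for all $\pi$ and $t$.

Let $w_t$ and $\hat y_t$ be the values of $w$ and $\hat y$ in episode $t$. Given the past, $\hat y_t$ has mean $y_t$ and $\mathbb E\|\hat y_t\|_2^2\le M^2/\gamma$. The diameter of $\mathcal W$ is at most $D=2M^{3/2}$.

Projected online gradient descent has regret at most $D^2/(2\eta)+(\eta/2)\sum_t\|\hat y_t\|_2^2$ (Zinkevich, 2003). An optimal deterministic comparator $\pi^*$ is fixed in advance because the adversary is oblivious. Hence

$$\mathbb E\sum_{t>T_0}\langle w_t-w_{\pi^*},y_t\rangle\le2M^{5/2}\sqrt{T/\gamma}.$$

We charge $H$ to each warm-up episode and each probe, and $HT$ to the complement of $\mathcal E$. Applying (11) to both the learner and the comparator gives

$$\mathbb E[\mathrm{Reg}_T]\le\frac{2\Gamma SAnH}{\tau^2}+\Big(\nu+\gamma+\frac{6\epsilon}{10}\Big)HT+2M^{5/2}\sqrt{T/\gamma}.$$

The middle term is at most $0.8\,\epsilon HT$. Since $\delta\ge\epsilon/S^2$, the first term is polynomial in $M$, $e^B$, and $1/\epsilon$. The right-hand side is therefore at most $\epsilon HT$ once

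$$\log T\ge C'\big(J\log(SA)+B+\Lambda\big)$$

for a universal constant $C'$. Substituting $J$ from Proposition 3 proves Theorem 1. Substituting $J$ from Proposition 5 and using $B\le k^*$ proves Theorem 4. ∎

*Proof of Corollary 2.* In a probe, play $a_j$ in the layer of $x_j$. Let $Y$ be the observed loss if all the $x_i$ are visited, and zero otherwise. Then $Y\in[0,1]$ has mean $y_t(\kappa)$. The proof of Theorem 1 uses no other property of the feedback.

In a latent MDP, condition on the independent sequence of contexts and apply this bound. The expected loss of the best policy in hindsight is at most $T$ times the optimal value. Moreover, $\pi_t$ is independent of the context of episode $t$. A uniformly chosen member of $\pi_1,\dots,\pi_T$ is thus $\epsilon H$-optimal in expectation. ∎

## Appendix C. Proof of the regret lower bound (Theorem 6)

The proof also applies to learners that react to clicks within an episode. Fix an integer $1\le k\le H/4$, to be chosen at the end. Let $n$ be the largest odd integer with $k(n+1)\le H/2$, so that $n\ge H/(8k)$. Let $\alpha=\tanh(\delta/2)\ge\delta/3$.

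**States and transitions.** The episode begins with $k$ blocks of $n+1$ steps. In the first step of block $j$, the winning arm is stored in the state as an *index* $i\in[K]$. During the next $n$ *reading steps*, the state counts the wins of arm $1$.

Let $\hat\xi_j=+1$ if this count exceeds $n/2$, and let $\hat\xi_j=-1$ otherwise. At the end of the block, the index and the count are erased. The state retains the running product $\hat\xi_1\cdots\hat\xi_j$. A history-dependent policy can recover every $\hat\xi_j$ from these products.

In the step after the last block, a win of arm $1$ leads to path $+1$, and any other win leads to path $-1$. The trajectory stays on that path for the remaining steps, of which there are at least $H/4$.

These transitions are winner-driven and use at most $H^2K$ states. We add unreachable states if necessary.

**Preferences.** A user is described by signs $\xi_{j,i}$, for $j\in[k]$ and $i\in[K]$, and a secret sign $b$. At the reading states of block $j$ with index $i$, set

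$$\mathsf P(1,2)=\mathsf P(2,3)=\mathsf P(3,1)=\frac{1+\alpha\xi_{j,i}}2.$$

On path $b$, arm $1$ beats every other arm with probability one. Reversed pairs have the complementary probabilities, and all other preferences equal $1/2$. Condition (2) holds because $(1+\alpha)/(1-\alpha)=e^\delta$ and the transitions along the two paths ignore clicks.

The three-cycle leaves all Borda scores equal. Hence every loss is $1/2$ except on path $b$, where the smallest loss is $1/(2K)$ and is attained by $(1,1)$. The loss of an episode is therefore at least

$$H/2-G\cdot\mathbf 1[\text{path }b\text{ is entered}]\tag{12}$$

for a fixed $G\ge H/16$, with equality for policies that play $(1,1)$ on both paths.

**Random choice of the users.** Let $d=\lceil k/10\rceil$. Let $\mathcal C\subseteq\{\pm1\}^{k+1}$ be a binary linear code in which any $d$ coordinates of a uniform codeword are independent and uniform.

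Draw hidden indices $i_1^*,\dots,i_k^*$ independently and uniformly from $[K]$. Independently for each episode, draw $(b,\xi_{1,i_1^*},\dots,\xi_{k,i_k^*})$ uniformly from $\mathcal C$, and draw all other signs independently and uniformly. All these draws precede the interaction.

**The learner.** Call an episode a *hit* if it selects the hidden index in at least $d$ blocks. An episode that is not a hit encounters at most $d$ coordinates of its codeword, including $b$. Revealed one at a time, these coordinates are independent uniform signs, even when they are selected adaptively. Up to the first hit, the interaction can thus be coupled with a null interaction in which all signs are independent and uniform.

In the null interaction, each episode enters path $b$ with probability $1/2$. The selected indices are also independent of the hidden ones. For $K\ge(10e)^2$, each episode is therefore a hit with probability at most

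$$\binom kdK^{-d}\le(10e/K)^d\le K^{-k/20}.$$

In the true interaction, each episode consequently enters path $b$ with probability at most $1/2+TK^{-k/20}$.

**The comparator.** In block $j$, the comparator plays $(i_j^*,i_j^*)$ and then plays $(1,2)$ at every reading step. Given the signs, the events $\hat\xi_j=\xi_{j,i_j^*}$ are independent and have a common probability $(1+\mu)/2$.

Hoeffding's inequality gives $1-\mu\le2e^{-n\alpha^2/2}$. As a function of $\alpha$, the quantity $\mu$ vanishes at zero and has derivative

$$n\binom{n-1}{(n-1)/2}2^{1-n}(1-\alpha^2)^{(n-1)/2},$$

which is nonnegative and is $\Omega(\sqrt n)$ for $\alpha\le n^{-1/2}$. Since $n\alpha^2\ge B/(72k)$, there is a universal constant $c_1\in(0,1)$ such that

$$\mu\ge c_1\min\{1,\sqrt{B/k}\},\qquad 1-\mu\le2e^{-c_1B/k}.\tag{13}$$

The comparator decodes $b$ from $\hat\xi_1,\dots,\hat\xi_k$, enters the corresponding path by playing $(1,1)$ or $(2,2)$, and then plays $(1,1)$. Write its probability of entering path $b$ as $(1+\omega)/2$.

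If $\omega\ge\sqrt\epsilon$ and $T\le\epsilon K^{k/20}$, then (12) shows that the regret, averaged over the random instance, is at least

$$TG\Big(\frac\omega2-TK^{-k/20}\Big)\ge\frac{HT}{16}\Big(\frac{\sqrt\epsilon}2-\epsilon\Big)>\epsilon HT,\tag{14}$$

where the last inequality uses $\epsilon\le10^{-4}$. Some fixed sequence of users then satisfies the same bound.

**Choice of the code.** Let $c_2\le1/4$ be a sufficiently small universal constant. Each of the following choices gives $\omega\ge\sqrt\epsilon$, provided that $k$ exceeds a universal constant.

(a) Let $k=\lfloor c_2\min\{H,\Lambda/\log(e+\Lambda/B)\}\rfloor$, and let $\mathcal C$ be the parity code, in which $b$ is the product of the other coordinates. Decoding by the running product is a Markov policy, and it has $\omega=\mu^k$. Since $k\le\Lambda$, (13) gives $\log(1/\mu)=O(\log(e+\Lambda/B))$. Thus $\omega\ge e^{-\Lambda/2}$.

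(b) Let $k=\lfloor c_2B\rfloor$. Choose $\mathcal C$ with minimum distance and dual distance both larger than $k/10+2$. Such a code exists for large $k$, by the Gilbert–Varshamov union bound applied to a random linear code of dimension $\lfloor(k+1)/2\rfloor$ and to its dual, because the binary entropy of $1/10$ is below $1/2$. The dual distance gives the required independence. By (13), each reading is wrong with probability at most $1/100$. Markov's inequality shows that at most $k/20$ readings are wrong with probability at least $4/5$. Nearest-codeword decoding then recovers $b$, so $\omega\ge3/5$.

(c) Let $k=\lfloor c_2B/\log(e+B)\rfloor$, with the parity code and its Markov decoder. By (13), $1-\mu\le1/(2k)$, so $\omega=\mu^k\ge1/2$.

The first claim of the theorem is vacuous unless $ck^*\ge1$, and the second is vacuous unless $ck^*/\log(e+B)\ge1$. By taking $c$ small, we may assume that $k^*$, or respectively $k^*/\log(e+B)$, exceeds any given universal constant.

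The larger value of $k$ in (a) and (b) is then $\Omega(k^*)$, and (14) proves the claim for $\Pi_{\rm all}$. The larger value in (a) and (c) is $\Omega(k^*/\log(e+B))$, and (14) proves the claim for $\Pi_{\rm M}$. ∎
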